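# Periodic delays determine the decay rate of uncertain 2D discrete systems, with application to reliable switched control

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies 2D discrete Roesser systems whose bounded state delays $d_h(i)$ and $d_v(j)$ vary arbitrarily, and whose uncertainties and actuator faults vary from point to point in a compact set. Firstly, the worst-case decay rate of a non-switched system of this kind is shown to equal the supremum of its Floquet rates over periodic signals. No assumption is made on the system matrices. The rate is therefore continuous in the matrices and, for rational data, computable to any accuracy. Then, a system switched along $i+j$ is shown to be exponentially stable for sufficiently large average dwell time if and only if the periodic rate of every closed-loop subsystem is less than one. Under arbitrary switching, the periodic formula is proved when one of the two delays is constant. Finally, an example shows that the restriction of the delays to the form $d_h(i)$, $d_v(j)$ can separate finite-time decay from instability.

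**Keywords:** 2D discrete systems; state delays; joint spectral radius; reliable control; dwell time

## 1. Introduction

The Roesser model [2] is a standard description of processes that evolve in two directions. When its coefficients are constant, stability is decided by the zeros of a polynomial in two variables, and exact tests are available [3], [4]. When the delays vary or the system switches, the usual tools are Lyapunov–Krasovskii functionals and average dwell time [7], which give sufficient conditions [1], [5], [6]. In particular, Huang and Xiang [1] bound the decay rate of each uncertain delayed subsystem by linear matrix inequalities (LMIs), and derive a reliable controller from this bound. If the LMIs are infeasible, nothing can be concluded.

In one dimension the exact rate is known. The Berger–Wang theorem [8] says that periodic signals determine the worst-case growth of a switched linear system. Bounded varying delays reduce to switching, so their worst-case rate can be computed to any accuracy [9].

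However, this argument does not extend to two dimensions. The state on a diagonal is infinite-dimensional. The operator versions of the Berger–Wang theorem [10], [11] contain an additional essential-radius term, which for translation-invariant families is the whole rate. Moreover, $d_h(i)$ acts on an entire column and $d_v(j)$ on an entire row. A growing trajectory therefore cannot be made periodic by a local change of the delays. Algebraically, the system is a weighted two-tape automaton. Equivalence of such automata is decidable [12], but we know of no periodic formula for their growth with weights of arbitrary sign.

In this paper, we prove the periodic formula for all 2D linear recursions with finite memory that are driven by one column signal, one row signal and a pointwise uncertainty, in the sense of Assumption 1. The remainder is organized as follows. Section 2 formulates the problem and lists the results that are quoted. Section 3 proves the formula (Theorem 1) and applies it to reliable control (Theorems 2 and 3). Section 4 gives an example, and Section 5 concludes.

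**Notations:** For $p=(i,j)$ we write $|p|=i+j$ and $\zeta^p=\zeta_1^i\zeta_2^j$. For a word $w$ or a product $t$ of generators, $|w|$ and $|t|$ denote the length. The sum of the moduli of the coefficients of a polynomial is $\|\cdot\|_1$. Algebras are complex and unital. An algebra is *PI* if it satisfies a nonzero polynomial identity. Letters that name matrices in (1) are reused in the lemmas.

## 2. Problem formulation and preliminaries

Consider the closed-loop system of [1]:

$$\begin{bmatrix}x^h(i+1,j)\\ x^v(i,j+1)\end{bmatrix}=(\hat A^{\sigma}+B^{\sigma}\Omega^{\sigma}K^{\sigma})\begin{bmatrix}x^h(i,j)\\ x^v(i,j)\end{bmatrix}+\hat A_d^{\sigma}\begin{bmatrix}x^h(i-d_h(i),j)\\ x^v(i,j-d_v(j))\end{bmatrix}.\tag{1}$$

Here $\sigma=\sigma(i+j)$ takes finitely many values, and the delays range over bounded sets of nonnegative integers. The uncertain matrices are

$$\hat A^k=A^k+H^kF^k(i,j)E^k,\qquad \hat A_d^k=A_d^k+H^kF^k(i,j)E_d^k,\qquad \|F^k(i,j)\|\le1.$$

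The diagonal fault matrix $\Omega^k(i,j)$ has its entries in given closed bounded intervals.

Let $\xi(i,j)$ be the left side of (1). In this variable, each subsystem has the form

$$\xi(p)=\sum_{s\in\mathcal S}A_s\big(a(i),b(j),\delta(p)\big)\,\xi(p-s),\qquad p=(i,j),\tag{2}$$

with $a=d_h$, $b=d_v$ and $\delta=(F,\Omega)$. We abbreviate the coefficient to $A_s(p)$ and put $d=\max|s|$. We study (2) under the following assumption, which every subsystem of (1) satisfies.

**Assumption 1** The set $\mathcal S\subset\mathbb Z_+^2\setminus\{0\}$ is finite. The signals $a,b$ take arbitrary values in finite alphabets, and $\delta$ takes arbitrary values in a compact set $\Delta$. The square matrices $A_s$ are continuous in $\delta$. Each $A_{(k,0)}$ is independent of $b$, and each $A_{(0,l)}$ is independent of $a$.

**Definition 1** Let $G(p,q)$ be the impulse response of (2): the sum, over paths from $q$ to $p$ with steps in $\mathcal S$, of the ordered products of coefficients. The *decay rate* $\rho$ is the infimum of the $\lambda>0$ for which $\|G(p,q)\|\le C\lambda^{|p-q|}$, with $C$ independent of the signals. The system is *exponentially stable* if $\rho<1$.

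**Remark 1** Let $\Phi_m$ advance the state on $d$ consecutive diagonals by $m$ steps, and let $\gamma_m$ be the supremum of its $\ell^\infty$ operator norm over all signals. Each row and column of $\Phi_m$ has $O(m)$ nonzero entries. Hence

$$\rho=\inf_m\gamma_m^{1/m}=\lim_m\gamma_m^{1/m},\tag{3}$$

and the $\ell^2$ norm gives the same rate. Thus $\rho<1$ expresses exponential decay of the diagonal energy used in [1], uniformly in the signals and initial data.

**Definition 2** The signals are *periodic* if they are invariant under a sublattice $\mathcal L\subset\mathbb Z^2$ of finite index. On $\mathcal L$-periodic functions put

$$(M(\zeta)v)(p)=\sum_sA_s(p)\zeta^sv(p-s),\qquad \mathcal D(\zeta)=\det(I-M(\zeta)).$$

The *periodic rate* $r$ is the supremum of $1/|\zeta_1|$ over all periodic signals and all zeros of $\mathcal D$ with $|\zeta_1|=|\zeta_2|$. It is zero if there are no such zeros.

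Such a zero gives a Floquet solution $\zeta^{-p}v(p)$, so (3) implies $r\le\rho$.

**Definition 3** [1], [7] Given $N_0\ge0$, the signal $\sigma$ has *average dwell time* $\tau_a$ if it switches at most $N_0+m/\tau_a$ times on every interval of length $m$.

We use matrix power series $f=\sum_wf(w)w$ in noncommuting letters, one for each value of $b$. The pairing $\langle\nu,f\rangle$ extends $w\mapsto f(w)$ to linear combinations $\nu$ of words.

A series is *rational* if it has a realization $f(w)=UB_wV$, where $B=(B_b)$ is a tuple of matrices and $B_w$ is the product along $w$ [13]. It has *size at most $N$* if the dimension is at most $N$ and $\|U\|,\|V\|,\|B_b\|\le e^N$. Sums and products have block triangular realizations, with the original tuples on the diagonal. A bounded number of sums, products, and inversions of series with fixed invertible constant terms changes the size by a bounded factor.

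For a tuple $Z$ put $f(Z)=\sum_wf(w)\otimes Z_w$ and $B(Z)=\sum_bB_b\otimes Z_b$. We call $Z$ *small* if it is block upper triangular and its diagonal blocks are so small that the fixed series under discussion converge geometrically.

**Lemma 1** [8] If every product of $m$ members of a bounded set of matrices has spectral radius at most $\lambda^m$, for all $m$, then these products have norm at most $C_\varepsilon(\lambda+\varepsilon)^m$ for every $\varepsilon>0$.

**Lemma 2** [14], [15]

**(i)** A prime PI algebra embeds in some $M_k(\mathbb F)$, with $\mathbb F\supset\mathbb C$ a field, and spans it over $\mathbb F$.

**(ii)** There is a multilinear polynomial, alternating in $k^2$ of its variables, that is not an identity of $M_k(\mathbb F)$.

**(iii)** For some $l$ depending on $k$, the product $x_1\cdots x_l$ equals on $M_k(\mathbb F)$ a rational linear combination of multilinear terms, each a monomial times one or more traces of monomials.

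**(iv)** An ideal all of whose elements satisfy $x^n=0$, for one fixed $n$, is nilpotent.

**Lemma 3** **(i)** [16] The scalar rational series embed in a skew field.

**(ii)** [17] The maximal rank of $\sum_bL_b\otimes Y_b$ over $m\times m$ complex matrices $Y_b$ is divisible by $m$.

By homogenization and a Schur complement, (ii) also holds for the maximal rank of $f(Y)$ when $f$ is rational.

**Lemma 4** [18] If $X\subset\mathbb C^K$ is bounded and has positive outer Lebesgue measure, there is $C$ such that $\sup_X|\varphi|\ge e^{-CD}\|\varphi\|_1$ for all polynomials of degree at most $D$, $D\ge1$.

We also use the following elementary fact. A finite set of vectors contains a basis of its span in which every member has coordinates of modulus at most one, namely a basis of maximal volume.

## 3. Main results

### 3.1 Stability analysis

We solve (2) column by column. Each column acts by a matrix $T_a$ of rational series, and periodic signals bound the cyclic traces of products of these matrices. A cyclic trace adds the contributions of all relative shifts of the two signals, and these may cancel.

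To deal with this, we split the algebra generated by the $T_a$ into irreducible blocks. Lemma 5 treats the PI blocks. In the other blocks, Lemmas 7–11 construct a synchronizing pattern that suppresses the unwanted shifts. The pattern leaves rational factors on both sides of the product, and Lemma 6 removes them.

The first lemma combines a reduction in the spirit of [10] with the Razmyslov–Zubrilin method of absorbing traces in alternating polynomials.

**Lemma 5** Let a finite set generate a PI algebra $\mathcal A$ with a submultiplicative seminorm. If every product of generators has spectral radius at most one, then $\varrho:=\lim_T\max_{|t|=T}\|t\|^{1/T}\le1$.

**Proof** Suppose $\varrho>1$. The limit is an infimum over $T$. Hence the ideals whose quotient seminorm still has growth $\varrho$ are closed under unions of chains. Divide by a maximal such ideal. Then for every nonzero ideal $J$ there is $\lambda\in(1,\varrho)$ such that all sufficiently long products satisfy

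$$t=t^\circ+t^\flat,\qquad t^\circ\in J,\qquad\|t^\flat\|\le\lambda^{|t|}.\tag{4}$$

If two nonzero ideals had zero product, the identity $tt'=t^\flat t'+tt'^\flat-t^\flat t'^\flat$ would give $\varrho^2\le\lambda\varrho$. So $\mathcal A$ is prime.

By Lemma 2, $\mathcal A\subset M_k(\mathbb F)$, and a polynomial alternating in $x_1,\dots,x_{k^2}$ has a nonzero value $c=c(x_1,x_2,\dots)$ on $\mathcal A$. Left multiplication by $u$ has trace $k\operatorname{tr}u$, so

$$k\operatorname{tr}(u)\,c=\sum_{i=1}^{k^2}c(\dots,ux_i,\dots).\tag{5}$$

Split a product $t$ into $m$ blocks of length $\ell$, and apply Lemma 2(iii) repeatedly. This writes $t$ as a combination, of total coefficient at most $C_k^m$, of terms of the following form: fewer than $l$ blocks, times at most $m$ traces of products of at most $l$ blocks.

Only finitely many elements $u$ occur in these traces, and each satisfies $\|u^j\|\le C_\ell2^j$. Traces commute, so we may group equal ones and absorb them into $c$ by (5), one group at a time. This gives $\|tc\|\le C_\ell'(2kC_k)^m$. As $\ell$ is arbitrary, $c$ lies in the two-sided ideal

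$$J=\{u:\ \max_{|t|=T}\|tu\|\le e^{o(T)}\}.$$

Apply (4) to this $J$ and to products $t_j$ of one fixed large length. Then

$$t_1\cdots t_m=t_1^\flat\cdots t_m^\flat+\sum_jt_1\cdots t_{j-1}\,t_j^\circ\,t_{j+1}^\flat\cdots t_m^\flat$$

gives $\varrho\le\lambda$, a contradiction. ∎

The next lemma is an inequality of Turán type for switched recurrences.

**Lemma 6** Fix $m$, let $L$ be large, and let $B$ be the tuple of a realization of size at most $N\le L^{1/40}$. For each word $w$ with $|w|\le L$ there is a combination $\nu$ of words of length at most $3L$, with $\|\nu-w\|_1\le1/2$, such that

$$\|\langle\nu,f_0d_1f_1\cdots d_mf_m\rangle\|\le e^{o(L)}\prod_j\max_{|w'|\le3L}\|f_j(w')\|.$$

Here the $f_j$ are arbitrary series, and the $d_j$ have realizations of size at most $N$ with the tuple $B$. The term $o(L)$ depends only on $m$.

**Proof** Put $K=\lceil L^{1/10}\rceil$, $\ell=K^5$, $J=\lceil L/\ell\rceil$ and $\eta=1/(4J)$. For a linear functional $c$ of norm one on matrices, let $\mu(j)=\max_{|\beta|\le j}|c(B_\beta)|$. We claim that

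$$\mu(\ell)\le\Gamma+\eta\,\mu(2\ell),\qquad\log\Gamma=o(\ell).\tag{6}$$

Choose a basis $M_1,\dots,M_s$ of maximal volume among the $B_\beta$ with $|\beta|\le K^4$. Then $s\le N^2$, and the numbers $v_k=\sum|c(M_{i_1}\cdots M_{i_k})|^2$ satisfy

$$s^{-k}\mu(kK^4)^2\le v_k\le s^k\mu(kK^4)^2.$$

The Cayley–Hamilton theorem for $\sum_iM_i\otimes\bar M_i$ gives a recurrence $\sum_{i=0}^{N^2}a_iv_{j+i}=0$. For $x>0$, solve it for the term that maximizes $|a_i|x^i$. This yields

$$v_k\le\sum_{0<|j-k|\le N^2}v_jx^{k-j}\qquad(k\ge N^2).\tag{7}$$

Let $\Theta=N^{6K}\eta^{-2}$ and $W_j=\Theta^{j(4K+1-j)}$. With $x=\Theta^{4K+1-2k}$ we have $W_j/W_k=x^{j-k}\Theta^{-(j-k)^2}$. Since $\Theta>2N^2$, (7) shows that a positive maximum of $v_j/W_j$ on $[0,2K]$ cannot occur in $[N^2,K]$. Therefore

$$v_K\le W_K\max_{j<N^2}v_j+\Theta^{-1}\max_{j\le2K}v_j.$$

Using $\mu(j)\le e^{Nj}$, we obtain (6) with $\log\Gamma=O(K^3\log L+N^3K^4)=o(\ell)$.

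Split $w$ into $J$ blocks $\beta_j$ of length at most $\ell$. By (6) and separation of convex sets, there are combinations $\nu_j$ of words of length at most $2\ell$ with

$$\|\nu_j-\beta_j\|_1\le\eta,\qquad\|\nu_j(B)\|\le\Gamma.$$

Put $\nu=\nu_1\cdots\nu_J$. Then $\|\nu-w\|_1\le e^{1/4}-1<1/2$.

A coefficient of $f_0d_1\cdots f_m$ is a sum over $2m$ cuts of the word. Assign each cut to the block containing the next letter, or to the end of the word. Fix the blocks containing cuts, their words, and the positions of the cuts. Every other block lies within one factor.

Summing over such a block inside some $d_i$ produces $\nu_j(B)$, of norm at most $\Gamma$. A block containing a cut costs at most $e^{2\ell N}$ in the factors $d_i$, and their end matrices cost at most $e^{2mN}$. The coefficients of all remaining sums have total modulus at most $2$, and there are polynomially many positions for the cuts. The total factor is $L^{O(m)}\Gamma^Je^{O(m\ell N)}=e^{o(L)}$. ∎

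In Lemmas 7–11, $\mathcal A$ is generated by finitely many $n\times n$ rational series. We assume that it is **not PI** and that it is *irreducible*: no invertible rational matrix conjugates it to a proper block triangular form.

Let $\mathcal A_D$ be the set of combinations of products of at most $D$ generators whose coefficients have total modulus at most $e^D$. The ideal $\mathfrak m$ of elements with zero constant term is nonzero, since $\mathcal A/\mathfrak m\subset M_n(\mathbb C)$.

**Lemma 7** From any nonzero rational row $Q$, one can obtain $n$ rows with independent constant terms by finitely many of the following operations: linear combination, right multiplication by an element of $\mathcal A$, and, for a row $q$ with zero constant term, the derivative $(\partial_bq)(w)=q(bw)$. The mirror statement holds for columns. In particular, $Q\mathcal AP\ne0$ for every nonzero rational column $P$, and $\mathcal A$ is prime.

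**Proof** Choose obtainable rows $q_1,\dots,q_k$ whose constant terms form a basis of all obtainable constant terms. Differentiating along a shortest word of $Q$ shows that $k\ge1$. Complete these rows by constant rows to an invertible matrix $X$.

Every obtainable $q$ equals $\sum_ic_iq_i+\sum_bb\,q'_b$, with constants $c_i$ and obtainable $q'_b$. By induction on word length, the last $n-k$ entries of $qX^{-1}$ vanish. Applied to $q_if$ with $f\in\mathcal A$, this shows that $X\mathcal AX^{-1}$ is block triangular. Hence $k=n$.

Finally, the operations preserve the property $q\mathcal AP=0$. So this property for $Q$ would force $P=0$. ∎

Some $g\in\mathfrak m$ is not nilpotent. Otherwise Lemma 3(i) gives $g^n=0$ throughout $\mathfrak m$, and Lemma 2(iv) contradicts primeness. Fix such a $g$.

By Lemma 3(ii), the maximum of $\operatorname{rank}g^j(Y)/\dim Y$ over tuples $Y$ is a positive integer. It is nonincreasing in $j$, so it equals a constant $\kappa$ for $j\ge j_0$. Fix a small $Y$ that attains it for $j_0+1$. For generic $z$, the matrix $g(zY)$ then has exactly $\kappa\dim Y$ nonzero eigenvalues, counted with multiplicity. Since $g(0)=0$, a given $\lambda\neq0$ is an eigenvalue for only finitely many $z$.

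For $w=b_1\cdots b_s$ and $z=(z_0,\dots,z_s)$, define, in terms of matrix units,

$$Z(z)_b=\operatorname{diag}(z_0Y_b,\dots,z_sY_b)+\sum_{k:\,b_k=b}E_{k-1,k}\otimes E_{11}.$$

For generic $z$, the nonzero spectra of the matrices $g(z_kY)$ are pairwise disjoint. Let $\Pi_k$ be the Riesz projection of $g(Z(z))$ for the $k$th of them. It is rational in $z$.

**Lemma 8** Let $Q,P$ be a nonzero rational row and column, and let $K\ge1$. There are a word $w$, indices $0<k_1<\dots<k_K<|w|$, and elements $f_0,\dots,f_K\in\mathcal A$ vanishing at all small multiples of $Y$, such that

$$Qf_0\Pi_{k_1}f_1\cdots\Pi_{k_K}f_KP\ne0\quad\text{at }Z(z)\tag{8}$$

for generic small $z$.

**Proof** Put $e=g^{j_0}$. The matrix $g(Z(z))$ has $\kappa\dim Z(z)$ nonzero eigenvalues, and the rank of $e(Z(z))$ is at most this number. Therefore $e=\sum_ke\Pi_k$ at $Z(z)$.

The elements vanishing at all small multiples of $Y$ form an ideal with PI quotient, so this ideal is nonzero. By Lemma 7 it contains $f_0,\dots,f_K$ with $F=Qf_0ef_1\cdots ef_KP\ne0$. Choose $w$ with $F(w)\neq0$. Then $F(Z(0))\ne0$, so $F(Z(z))\ne0$ generically.

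Expand each $e$ as above. Some term is generically nonzero. Each $f_j(Z(z))$ is strictly block upper triangular, while the $(i,j)$ block of $\Pi_k$ vanishes unless $i\le k\le j$. So the indices of this term are as stated. Absorb the factors $e$ into the $f_j$. ∎

**Lemma 9** For $Q,P,K$ as above there is $C$ with the following property for all large $D$. Any family of at most $D^K/C$ linear functionals on $\mathcal A$ has a common zero $h\in\mathcal A_{CD}$ such that

$$|(QhP)(\beta)|\ge e^{-CD}\quad\text{for some word }\beta\text{ with }|\beta|\le CD.$$

**Proof** Define $\varphi\mapsto\hat\varphi\in\mathcal A$ on commutative polynomials by linear extension of

$$x_1^{i_1}\cdots x_K^{i_K}\mapsto f_0g^{i_1}f_1\cdots g^{i_K}f_K.$$

In (8), replace each $\Pi_{k_j}$ by the projection for a single eigenvalue $\lambda_j$, keeping the product nonzero. Then insert as many factors $g-\lambda_j$ as possible, still keeping it nonzero. This gives a polynomial $\varphi_z$ of degree at most a constant $C_0$, and a matrix $M_z\ne0$, such that

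$$(Q\,\widehat{\varphi\varphi_z}\,P)(Z(z))=\varphi(\lambda)M_z\quad\text{for all }\varphi.\tag{9}$$

Near a generic point, the possible $\lambda_j$ are finitely many nonconstant holomorphic functions of the distinct variables $z_{k_j}$. So the tuples $\lambda$ that occur form a set of positive outer measure. Restrict to a subset of positive outer measure on which $\|\varphi_z\|_1/\|M_z\|$ is bounded.

By counting dimensions, there is $\varphi$ of degree less than $D$ in each variable, with $\|\varphi\|_1=1$, such that the functionals vanish on $\widehat{\varphi x^i}$ for all monomials $x^i$ of degree at most $C_0$. By Lemma 4 and (9), one of these elements $h$ satisfies $\|(QhP)(Z(z))\|\ge e^{-O(D)}$ for some $z$.

There is a fixed $\Gamma$ with $|(QhP)(\beta)|\le e^{O(D)}\Gamma^{|\beta|}$. We may take all $z$ so small that $\sum_{|\beta|=l}\|Z(z)_\beta\|=O((2\Gamma)^{-l})$. Words longer than a suitable multiple of $D$ then contribute less than half of the lower bound. Only $e^{O(D)}$ words remain, and one of them is the required $\beta$. ∎

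View a tuple as a directed graph in which the edge $x\to x'$ with label $b$ has weight $(Z_b)_{xx'}$. The $n\times n$ entry $f(x,x')$ of $f(Z)$ is then a sum over paths.

A *segment* is a small tuple with an entrance node, which has no incoming edge, and an exit node, which has no outgoing edge. Segments can be joined in series or in parallel. A word is a segment consisting of one path, and a combination of nonempty words is a parallel family of weighted paths.

Let $Z[\beta]$ be the total weight of the entrance-to-exit paths labelled $\beta$, and put $f[Z]=\sum_\beta Z[\beta]f(\beta)$. Let $\Lambda(Z)$ be the nonzero spectrum of $g(Z)$. Nodes lying on no cycle contribute nothing to $\Lambda(Z)$.

Consider formal products $\omega=f_0\Pi_1f_1\cdots\Pi_sf_s$ with $s\ge1$ and $f_j\in\mathcal A$. Here $\Pi_j$ now stands for the Riesz projection of $g$ for a fixed finite set of nonzero numbers. On any finite collection of tuples, $\omega$ agrees with a single element of $\mathcal A$. Its entries are therefore also sums over paths. It vanishes on acyclic graphs.

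**Definition 4** A pair $(Z,\omega)$, with the sets defining the $\Pi_j$ contained in $\Lambda(Z)$, is a *gate of rank $k\ge1$* if the following hold.

**(i)** For segments $Z_\pm$ with $\Lambda(Z_\pm)\cap\Lambda(Z)=\emptyset$, the only nonzero entries of $\omega$ on $Z_-ZZ_+$ lead from a node of $Z_-$ to a node of $Z_+$.

**(ii)** For all words, $\omega[wZw']=\sum_{i=1}^kP_i(w)Q_i(w')$, with linearly independent rational columns $P_i$ and linearly independent rational rows $Q_i$.

**Lemma 10** There is a gate of rank one.

**Proof** We first find gates with $\Lambda(Z)$ arbitrarily close to zero. Apply Lemma 8 with $K=1$, write $k=k_1$, and fix a small generic $z_k$. Let $Z$ consist of $z_kY$, an edge $b_k$ from the entrance to its first node, and an edge $b_{k+1}$ from that node to the exit. Put $\omega=f_0\Pi f_1$, where $\Pi$ corresponds to $\Lambda(Z)$.

Attach tuples $Z_\pm$, with $\Lambda(Z_\pm)$ disjoint from $\Lambda(Z)$, to $z_kY$ by these two edges. Index the three blocks by $-,0,+$. Since $\Pi_{--}=0$, $\Pi_{++}=0$ and $\Pi^2=\Pi$, we have $\Pi=\Pi_{\bullet0}\Pi_{0\bullet}$. Both $f_0$ and $f_1$ vanish on the middle block. So $f_0\Pi_{\bullet0}$ is supported on $Z_-$ and $\Pi_{0\bullet}f_1$ on $Z_+$, which gives (i). Moreover,

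$$\Pi_{0+}=\frac1{2\pi\mathrm i}\oint(\lambda-g_{00})^{-1}g_{0+}(\lambda-g(Z_+))^{-1}\,d\lambda$$

is a finite sum of residues. Hence $\Pi_{0\bullet}f_1$ is obtained by evaluating a fixed rational series at $Z_+$, starting from the attached node. The same holds on the other side. If the tensor product of these two series were zero, (8) would vanish whenever the other $z_l$ are much smaller than $z_k$. This proves (ii).

We now lower the rank by a familiar device for transitive spaces of matrices (compare [19]). Suppose that gates of rank at most $k\ge2$ exist with arbitrarily small spectrum. Take two, $(Z,\omega)$ and $(Z',\omega')$, with disjoint spectra. If either has rank less than $k$, there is nothing to do.

Otherwise let $f\in\mathfrak m$, and let $\nu$ be a combination of nonempty words. Consider $\omega f\omega'$ on the segment $Z\nu Z'$. By (i), the factor $f$ acts only between nodes of $\nu$. Property (i) persists, and the expression in (ii) becomes

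$$\sum_{i,j}P_i(w)M_{ij}Q'_j(w'),\qquad M_{ij}(f,\nu)=\langle\nu,Q_ifP'_j\rangle.$$

It suffices to find a nonzero singular value of the bilinear map $M$.

By Lemma 7, for every nonzero constant row $c$ and column $c'$, some value has $cMc'\ne0$. So the values are not all proportional. Suppose that all nonzero values were invertible. A complex space of square matrices with this property has dimension at most one. So the values would be proportional whenever $f$, or $\nu$, is fixed. Given two nonzero values $M(f,\nu)$ and $M(f',\nu')$, choose $\nu''$ with both $M(f,\nu'')$ and $M(f',\nu'')$ nonzero. The two values would then be proportional, a contradiction. Induction on $k$ completes the proof. ∎

For a nonempty word $w$, let $\tau(f,w)$ be the sum of $\operatorname{tr}f(w')$ over the $|w|$ cyclic rotations $w'$ of $w$.

**Lemma 11** Suppose that $|\tau(t,w)|\le C|w|$ for all products $t$ and all nonempty $w$. Let $\theta>0$. For every large $T$ there are invertible rational matrices $\hat Q,\hat P$, whose inverses have size at most $T^\theta$, such that

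$$\|(\hat Qt\hat P)(w)\|\le e^{T^\theta}\qquad(|t|\le T,\ |w|\le T).$$

**Proof** Fix a gate $(Z,\omega)$ of rank one, with column $P$ and row $Q$. Write

$$\omega=f_0\Pi_1\omega_1=\omega_2\Pi_sf_s.$$

Fix a large $K$, let $C_1$ be the constant of Lemma 9, and put $D_0=\lceil T^{5/K}\rceil$ and $m=\lceil C_1D_0\rceil+1$. Implied constants may depend on $K$.

On a graph formed from $Z$ and at most $m'$ nodes lying on no cycle, $g$ is annihilated by $x^{m'}$ times a fixed polynomial. By the Chinese remainder theorem, each $\Pi_j$ is represented on all such graphs by one element of $\mathcal A_{O(m')}$, a polynomial in $g$ divisible by $g^{m'}$. Using $m'=2m$, replace $\omega,\omega_1,\omega_2$ by elements $\hat\omega,\hat\omega_1,\hat\omega_2\in\mathcal A$.

For $h_1,h_2\in\mathcal A_{C_1D_0}$, to be chosen below, put

$$u=g^m\hat\omega_1h_1,\qquad v=h_2\hat\omega_2g^m,\qquad\mu=u\hat\omega v.$$

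These lie in $\mathcal A_D$ for an integer $D=O(D_0)$ that does not depend on the choice of $h_1,h_2$.

*Step 1: a segment that short products cannot cross.* Realize all generators with a common tuple $B$, and let $\chi$ be the characteristic polynomial of $B(Z)$. Write

$$\frac{\chi(x)^D}{\chi(1)^D(1-x)}=\sum_jc_jx^j.$$

Then $|c_j|\le e^{O(D)}$, and $c_j=1$ for $j\ge D\deg\chi$. Unrolling $Z$ for that many steps gives an acyclic segment with $O(D)$ nodes and weights $(c_{|\beta|}-1)Z[\beta]$. Join it in parallel with $Z$ to obtain $Z^\sharp$, so that $Z^\sharp[\beta]=c_{|\beta|}Z[\beta]$.

A product of at most $D$ generators has a block triangular tuple $B'$ with at most $D$ diagonal blocks $B$. Thus $\chi^D$ annihilates $B'(Z)$, and $\sum_\beta Z^\sharp[\beta]B'_\beta=0$. Consequently, *every entry of an element of $\mathcal A_D$ that crosses $Z^\sharp$ from entrance to exit is zero*.

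On the other hand, $\omega$ vanishes on acyclic graphs. So it has the same entries on $wZ^\sharp w'$ as on $wZw'$, and zero entries at the added nodes.

*Step 2: choice of $h_1,h_2$.* In $Z^\sharp wZ^\sharp$, let $\mathsf O$ and $\mathsf I$ be the sets of interior nodes of the first and second copies of $Z^\sharp$. Let $\Psi(t,w)$ be the block of $t$ from $\mathsf O$ to $\mathsf I$.

Among the matrices $\Psi(t,w)$ with $|t|,|w|\le2T$, choose a basis of maximal volume. It involves $O(D^2)$ words, which we call *selected*. Vanishing on the subgraph $\mathsf Ow\mathsf I$ for all selected $w$ imposes $O(T^4)$ linear conditions. Since $D_0^K\ge T^5$, Lemma 9 gives an element $h$ satisfying them and a word $\beta$ with

$$|\beta|<m,\qquad\alpha:=(QhP)(\beta),\qquad|\alpha|\ge e^{-O(D)}.$$

Take $h_1=h_2=h$.

*Step 3: the trace isolates one block.* For a selected $w$, repeat the segment

$$W=Z^\sharp\,\beta Z\beta\,Z^\sharp\,w$$

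periodically. Its nodes form consecutive groups $\mathsf I,\mathsf C,\mathsf O,w$, where $\mathsf C$ is the set of all nodes of $\beta Z\beta$.

The elements $u,v,\mu$ vanish on each $\mathsf Ow\mathsf I$, and they cannot cross $Z^\sharp$. So every nonzero entry of $\mu$ lies within one group $\mathsf{ICO}$. There $u_{\mathsf{II}}=0$ and $v_{\mathsf{OO}}=0$, and triangularity gives

$$\mu=u_{\bullet\mathsf C}\,\hat\omega_{\mathsf{CC}}\,v_{\mathsf C\bullet}.$$

By the gate property, $\hat\omega_{\mathsf{CC}}=pq$. The column $p$ is supported on the first $\beta$ and lists the values of $P$ on its suffixes. The row $q$ is supported on the second $\beta$ and lists the values of $Q$ on its prefixes.

Since $g^m$ vanishes on $\beta$, we have $u_{\mathsf{CC}}p=0$ and $qv_{\mathsf{CC}}=0$. Hence the only nonzero block of $\mu$ is

$$\mu_{\mathsf{IO}}=\psi'\psi,\qquad\psi'=u_{\mathsf{IC}}p,\qquad\psi=qv_{\mathsf{CO}},$$

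and $\psi,\psi'$ do not depend on $w$.

Let $x^+$ be the translate of a node $x$ by one period. A path from $x$ to $x^+$ is a rotation of a path through $W$. Summing over the nodes of one period, we get

$$\psi\Psi(t,w)\psi'=\sum_x\operatorname{tr}(\mu t)(x,x^+)=\sum_{w'}W[w']\,\tau(\mu t,w').$$

The hypothesis bounds the right side by $Te^{O(D)}$. By the choice of the basis in Step 2,

$$|\psi\Psi(t,w)\psi'|\le Te^{O(D)}\qquad\text{for all }|t|,|w|\le2T.\tag{10}$$

*Step 4: conversion to series.* Let $m_0$ exceed the number of derivatives used in Lemma 7 for $Q$ and for $P$. Choose $v'=\pi(g)f_s\in\mathcal A_{O(D)}$ such that $g^m\pi(g)=\Pi_s$ on $\beta Z^\sharp w'$ for all $|w'|\le m_0$.

On this graph, $qv$ equals $\psi$ on $\mathsf O$ and vanishes elsewhere, by Steps 1 and 3. The nonzero rows of $\Pi_s$ belong to $\beta$ and to the interior of $Z$. All paths ending at such nodes lie in $\beta Z$, where $\hat\omega_2=\omega_2$. Therefore

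$$\psi v'=qh\hat\omega_2\Pi_sf_s=qh\omega.$$

This row vanishes on $\mathsf O$, and its value at the end of $w'$ is $\alpha Q(w')$.

For arbitrary $w'$, define $\alpha\tilde Q(w')$ as the value of $\psi v'$ at the end of $w'$. Then $\tilde Q$ agrees with $Q$ on words of length at most $m_0$. A realization of $\tilde Q$ comes from one of $v'$ by changing only the initial row. The new row involves $\psi/\alpha$ and the inverse of a block triangular matrix with fixed diagonal blocks, dimension $D^{O(1)}$ and entries $e^{O(D)}$. So $\tilde Q$ has size $O(D^c)$, with an absolute exponent $c$.

The mirror construction gives $u'\in\mathcal A_{O(D)}$ and $\tilde P$, with $u'\psi'$ vanishing on $\mathsf I$. By triangularity on $\mathsf Ow\mathsf I$,

$$\psi\,\Psi(v'tu',w)\,\psi'=\alpha^2(\tilde Qt\tilde P)(w).$$

Thus (10) bounds $(\tilde Qt\tilde P)(w)$ by $Te^{O(D)}$ for $|t|,|w|\le3T/2$.

Apply to $\tilde Q$ the fixed operations that Lemma 7 supplies for $Q$, and treat $\tilde P$ in the same way. By the choice of $m_0$, the operations remain legitimate and produce matrices $\hat Q,\hat P$ with fixed invertible constant terms. Each operation changes the bound by a constant factor and shortens its range by a constant. For a derivative, this follows from $((\partial_bq)f)(w)=(qf)(bw)$, valid when $q$ has zero constant term. Taking $K$ large in terms of $\theta$ and $c$ proves the lemma. ∎

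We now drop the assumptions on the algebra. For $w=b_1\cdots b_l$, let $S_w$ be the cycle labelled $w$:

$$(S_w)_b=\sum_{k:\,b_k=b}E_{k-1,k}\qquad(\text{indices modulo }l).$$

Fix $R>1$. Call a series *regular* if it has a realization with $\det(I-B(\zeta S_w))\ne0$ for all $w$ and all $|\zeta|\le R$. This determinant is $\det(I-\zeta^{|w|}B_w)$. By Lemma 1, a regular series therefore has coefficients $O(R_1^{-|w|})$ for every $R_1<R$. In particular, it belongs to the Banach algebra with norm

$$\|f\|=\sum_l\max_{|w|=l}\|f(w)\|.$$

Sums and products of regular series are regular. So is $f^{-1}$, if $f$ is regular and all $f(\zeta S_w)$ are invertible. Indeed, normalize $UV=I$. The inverse has a block triangular realization with diagonal tuples $0$ and $B^\times=B-VUB$, and

$$\det(I-B^\times(Z))=\det(I-B(Z))\det f(Z).$$

**Lemma 12** Let $T_a$ be finitely many regular $n\times n$ series. Suppose that $t(\zeta S_w)$ has spectral radius at most one for all products $t$, all $w$ and all $|\zeta|\le R$. Then $\varrho:=\lim_T\max_{|t|=T}\|t\|^{1/T}\le1$.

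**Proof** For $|\lambda|>1$ the series $(\lambda-t)^{-1}$ is regular. So each product has spectral radius at most one in the Banach algebra.

Conjugate the generated algebra $\mathcal A$ by a rational matrix $X$ to block upper triangular form, with irreducible diagonal blocks $\pi_1,\dots,\pi_k$. The series $X^{\pm1}$ need not have finite norm. Let $E_1,\dots,E_k$ be the corresponding idempotents in the original coordinates.

For all but finitely many $|\zeta|\le1$, the eigenvalues of $\pi_i(t)(\zeta S_w)$ are among those of $t(\zeta S_w)$. Its trace is thus a rational function bounded by $n|w|$ in the unit disc. The coefficient of $\zeta^{|w|}$ gives $|\tau(\pi_i(t),w)|\le n|w|$. Hence Lemma 11 applies to every block that is not PI.

Suppose $\varrho>1$. Let $J$ be the ideal of elements vanishing in all PI blocks. By Lemma 5 for $\mathcal A/J$, every product of length $T$ is $t=t^\circ+t^\flat$, with $t^\circ\in J$ and $\|t^\flat\|\le e^{o(T)}$. Split a product of length $2kT$ into factors of length $T$, and put

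$$F=t_1t_1'\cdots t_kt_k',\qquad F^\circ=t_1^\circ t_1'\cdots t_k^\circ t_k'.$$

Then $\|F-F^\circ\|\le\varrho^{(2k-1)T}e^{o(T)}$. By regularity, we may fix $R_1>1$ and take $L$ to be a constant multiple of $T$ such that $\|F(w)\|\le R_1^{L-|w|}$.

Insert $I=\sum_iE_i$ at both ends of $F^\circ$ and between consecutive pairs $t_j^\circ t_j'$. In a nonzero term, the $k+1$ indices are nondecreasing. So the term contains a factor $E_it_j^\circ E_it_j'E_i$, and block $i$ is not PI.

Apply Lemma 11 with $3L$ in place of $T$ and $\theta=1/50$. It gives $\pi_i(t_j')=\hat Q^{-1}f\hat P^{-1}$, where the coefficients of $f$ up to length $3L$ are at most $e^{o(T)}$.

Thus $F^\circ$ is a sum of boundedly many products of the kind in Lemma 6. The rational factors, built from $X^{\pm1},\hat Q^{-1},\hat P^{-1}$, share a realization tuple of size at most $L^{1/40}$. The bounds on the other factors multiply to at most $\varrho^{(2k-1)T}e^{o(T)}$. For $|w|\le L$, Lemma 6 therefore gives

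$$\|F(w)\|\le\|\langle\nu,F\rangle\|+\tfrac12\sup_{w'}\|F(w')\|\le\varrho^{(2k-1)T}e^{o(T)}+\tfrac12\sup_{w'}\|F(w')\|.$$

Together with the bound for $|w|>L$, this yields $\|F\|\le\varrho^{(2k-1)T}e^{o(T)}$ for every product of length $2kT$. Hence $\varrho^{2k}\le\varrho^{2k-1}$, a contradiction. ∎

**Theorem 1** Under Assumption 1, system (2) satisfies

$$\rho=r.$$

In particular, a subsystem of (1) is exponentially stable for all admissible delays, uncertainties and faults if and only if its periodic rate is less than one.

**Proof** Replacing $A_s$ by $\lambda^{-|s|}A_s$ divides both rates by $\lambda$. So it suffices to show that $r<1$ implies $\rho\le1$.

*Step 1: periodic determinants.* Let $\iota$ be the index of $\mathcal L$. For $\theta$ on the unit torus, the polynomial $z\mapsto\mathcal D(z\theta)$ has degree at most $C\iota$, value one at zero, and no zero with $|z|<1/r$. So the homogeneous part of degree $k$ of $\log\mathcal D$ is bounded by $C\iota r^k$ on the torus, and hence on the unit bidisc. It follows that:

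- every Taylor coefficient of $\log\mathcal D$ is bounded by $C\iota$;
- for a fixed $R\in(1,1/r)$, no $\mathcal D$ vanishes in the bidisc $|\zeta_1|,|\zeta_2|\le R$.

*Step 2: the case $\Delta=\{\delta_0\}$.* Let a letter $b$ act on functions of $j$ by sending $v$ to $v(j-1)$ where the row signal equals $b$, and to zero elsewhere. Put

$$A^{[k]}(a)=\sum_l\sum_{|w|=l}A_{(k,l)}(a,w_1,\delta_0)\,w,$$

where $w_1$ is the first letter of $w$. It is not needed when $l=0$. The columns $\xi_i=\xi(i,\cdot)$ satisfy

$$\xi_i=\big(I-A^{[0]}(a(i))\big)^{-1}\sum_{k\ge1}A^{[k]}(a(i))\,\xi_{i-k}.$$

Let $T_a$ be the block companion matrix of this recursion. Since $\mathcal D(0,\zeta_2)\ne0$, the inverse above and the $T_a$ are regular.

A nonzero eigenvalue $\lambda$ of $t(\zeta_2S_w)$, for a nonempty product $t$, gives a Floquet solution, and hence a zero of some $\mathcal D$ with $\zeta_1^{|t|}=1/\lambda$. By Step 1, $|\lambda|<1$ when $|\zeta_2|\le R$. So Lemma 12 applies.

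Finally, $G((i,j),(i',j'))$ is the coefficient of $b(j)\cdots b(j'+1)$ in the series obtained by multiplying the upper left block of $T_{a(i)}\cdots T_{a(i'+1)}$ by $(I-A^{[0]}(a(i')))^{-1}$. Hence $\rho\le1$. The theorem is proved for one-point sets $\Delta$.

*Step 3: general $\Delta$.* Fix $\delta_0\in\Delta$. By the case just proved, the nominal system with $\delta\equiv\delta_0$ has decay rate less than one. Let $\tilde A_s(p)$ be $A_s(p)$ minus its nominal value.

Fix $\ell$. Let $\mathcal K$ consist of all matrices

$$\sum_s\tilde A_s(p)\,G(p-s,q),\qquad p-q\in\mathbb Z_+^2,\quad|p-q|>\ell,$$

computed for signals with $\delta(p')=\delta_0$ whenever $\ell<|p'-q|<|p-q|$. This set is bounded, since the nominal impulse response is bounded.

Take $K_1,\dots,K_m\in\mathcal K$, and translate them so that $K_j$ leads from $p_{j-1}$ to $p_j$, with $p_0=0$. By Assumption 1, they depend on disjoint sets of values of $a$, $b$ and $\delta$. Put $e=p_m=(e_1,e_2)$ and

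$$e'=3\max(e_1,1)\max(e_2,1)\,(1,-1).$$

The prescribed values extend to signals that are periodic under the lattice generated by $e$ and $e'$. Its index is $O(|e|^3)$.

The coefficient of $\zeta^e$ in $-\log\mathcal D=\sum_k\operatorname{tr}M(\zeta)^k/k$ is the sum of the traces over closed walks of displacement $e$, taken up to rotation. Such a walk visits each residue of $i+j$ modulo $|e|$ at most once.

Form the alternating sum of these coefficients over the $2^m$ ways of replacing some of the values $\delta(p_j)$, $1\le j\le m$, by $\delta_0$. Only walks through all $m$ classes survive, and they arrive there with coefficients $\tilde A_s$. Started at $0$, such a walk stays in the rectangle $[0,e]$, so it passes through the points $p_j$ themselves. The alternating sum is therefore $\operatorname{tr}(K_m\cdots K_1)$. By Step 1,

$$|\operatorname{tr}(K_m\cdots K_1)|\le C2^m|e|^3.$$

Applied to powers, this bounds the spectral radius of $K_m\cdots K_1$ by $2^m$. Lemma 1 then bounds its norm by $C_\ell3^m$.

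Now expand an arbitrary $G(p,q)$ with $|p-q|=T$. In every step arriving more than $\ell$ diagonals after $q$, split $A_s$ into its nominal part and $\tilde A_s$. Stop at the first occurrence of $\tilde A_s$, and restart from that point. Each resulting term is a product of $m\le T/\ell$ members of $\mathcal K$ and one final factor, which is bounded uniformly for fixed $\ell$. There are at most $\binom{T+m}{m}^2$ sequences of $m$ stopping points. Hence

$$\|G(p,q)\|\le C_\ell'\sum_{m\le T/\ell}3^m\binom{T+m}{m}^2.$$

The exponential growth rate of the right side tends to one as $\ell\to\infty$. So $\rho\le1$. ∎

Definitions 1 and 2 also make sense for the switched system (1), with $\sigma$ counted among the signals.

**Corollary 1** If one of the two delays is constant, system (1) under arbitrary switching $\sigma(i+j)$ satisfies $\rho=r$.

**Proof** Suppose that $d_v$ is constant and $r<1$. In the coordinates $(i,i+j)$, Assumption 1 holds with $a=d_h$ and $b=\sigma$. The new determinant is $\mathcal D(\zeta_1\zeta_2,\zeta_2)$. Step 1 above applies to any periodic coefficients, so the new periodic rate is at most $R^{-1/2}<1$. Theorem 1 gives exponential decay of $G$, which does not depend on the choice of coordinates. Scaling now gives $\rho\le r$. The other case is symmetric. ∎

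### 3.2 Robust reliable controller design

Let $r_k(K^k)$ be the periodic rate of the $k$th closed-loop subsystem of (1). By Theorem 1 it is also its decay rate.

**Theorem 2** The rate $r_k$ is continuous in the system matrices and the gain. For rational data, there is an algorithm that computes it to any prescribed accuracy. For a closed bounded box of gains with rational corners, there is an algorithm that computes the minimum of $r_k$ over the box, and a gain attaining this value, to any prescribed accuracy in the rate.

**Proof** Put $\overline r_m=\min_{j\le m}\gamma_j^{1/j}$. Let $\underline r_m$ be the periodic rate restricted to lattices of index at most $m$.

A row of $\Phi_j$ involves finitely many signal values. The number $\underline r_m$ is a maximum, over finitely many lattices and compact sets of signals and torus points $\theta$, of the largest root modulus of a monic polynomial, namely the reversal of $\mathcal D(z\theta)$. So $\overline r_m$ and $\underline r_m$ are continuous semialgebraic functions of the data.

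By (3) and Theorem 1, $\overline r_m$ decreases and $\underline r_m$ increases to the same limit $r_k$. By Dini's theorem their difference tends to zero uniformly on compact sets. This gives continuity.

For the algorithms, increase $m$ until $\overline r_m-\underline r_m<\varepsilon$ on the whole box, and then minimize $\overline r_m$ to within $\varepsilon$. Both operations are effective by quantifier elimination over the reals. The resulting gain is optimal to within $2\varepsilon$. ∎

**Theorem 3** Consider system (1) with given gains, and put $\alpha^*=\max_kr_k(K^k)$. Fix $N_0$, and let $\rho(\tau_a)$ be the decay rate over all delays, uncertainties, faults and switching signals of average dwell time $\tau_a$. For every $\alpha>\alpha^*$ there is $\mu\ge1$ such that

$$\alpha^*\le\rho(\tau_a)\le\alpha\mu^{1/\tau_a}.$$

Consequently, $\rho(\tau_a)\to\alpha^*$ as $\tau_a\to\infty$. The closed-loop system is exponentially stable for some average dwell time if and only if $\alpha^*<1$. In that case, for $\alpha\in(\alpha^*,1)$, every

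$$\tau_a>\frac{\ln\mu}{-\ln\alpha}$$

is admissible.

**Proof** Constant switching signals give the lower bound. By Theorem 1 and (3), there is $\mu$ such that $\gamma_m\le\mu\alpha^m$ for all $m$ and all subsystems. As in [1], [7], split an interval of $m$ diagonals at its switching instants. This gives $\|\Phi_m\|\le\mu^{N_0+1+m/\tau_a}\alpha^m$. ∎

**Remark 2** For rational data and gains in a given box, Theorems 2 and 3 compute the best rate attainable in the limit of long dwell time. If it is below one, the procedure returns a reliable controller. If it is above one, periodic signals of bounded period prove that no gain in the box works for any dwell time.

**Remark 3** No bound on the required period or the running time is claimed, and the procedure does not decide the boundary case of rate exactly one. We also do not prove a periodic formula for $\rho(\tau_a)$ at a fixed finite $\tau_a$, or for arbitrary switching when both delays vary.

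## 4. Numerical example

Consider one subsystem with two horizontal and two vertical states, no input and no uncertainty. Let $d_h,d_v\in\{1,2\}$, $A=0$ and

$$A_d=\begin{bmatrix}0&c_1&0&c_2\\0&0&1&0\\0&c_1&0&c_2\\1&0&0&0\end{bmatrix}.$$

Put $y(i,j)=x_1^h(i+1,j)=x_1^v(i,j+1)$, and define

$$(Hy)(i,j)=y(i-1-d_h(i),j),\qquad(Vy)(i,j)=y(i,j-1-d_v(j)).$$

The system reduces to $y=(c_1HV+c_2VH)y$. The operators $H$ and $V$ commute. With $c=c_1+c_2$, it follows that

$$\rho=r=\max\{|c|^{1/4},|c|^{1/6}\}.$$

In particular, for $c_1=-2$ and $c_2=2$ the state vanishes after boundedly many diagonals, whatever the delay sequences.

Now let the delays depend on both coordinates. Take $d_h=1$. Take $d_v=2$ at the points $(2k-2,2k)$ and $d_v=1$ elsewhere. The response to the impulse $y(0,0)=1$ vanishes on odd rows, and

$$y(2k,2k)=c_1y(2k-2,2k-3)+c_2y(2k-2,2k-2)=2^k.$$

So the system becomes unstable. A criterion whose proof uses only the delay bounds at each point, as does the proof of [1, Lemma 4], cannot certify this system, although its true decay rate is zero.

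## 5. Conclusions

This paper has shown that periodic signals determine the decay rate of a 2D Roesser subsystem with bounded delays $d_h(i)$, $d_v(j)$ and pointwise uncertainties and faults. The rate is continuous and, for rational data, computable to any accuracy. This yields a necessary and sufficient condition for a reliable state feedback to stabilize the switched system under sufficiently large average dwell time. Whether the periodic formula holds when $d_h(i)$, $d_v(j)$ and $\sigma(i+j)$ all vary arbitrarily is left open.
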